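\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large Minimax Estimation of the Rotation of a Complex
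$\alpha$-Fractional Brownian Bridge from Its Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Let $Z$ be the complex $\alpha$-fractional Brownian bridge
\[
\dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\qquad Z_0=0,
\]
with known Hurst parameter $H\in(0,1)$ and unknown $\alpha=\lambda-\mi w$,
$0<\lambda<H$. We observe only $|Z|$ on $[0,t]$ and let $t\to T$. The parameter
$\lambda$ can still be estimated at the rate $(T-t)^{H-\lambda}$. The sign of $w$
is lost, and for $H=\frac12$ so is $|w|$. For $H\ne\frac12$ we show that $w^2$ can
be estimated, but that the polynomial rates known for full observation are
impossible. On compact parameter rectangles, the minimax mean squared error for
$w^2$ is asymptotic to $1/(J_H(w^2)|\log(T-t)|)$, where $J_H$ is explicit and does
not depend on $\lambda$. The optimal rate for $|w|$ slows to
$|\log(T-t)|^{-1/4}$ at $w=0$. The lower bound is proved by Gaussian integration
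by parts along random rotations that leave the modulus unchanged.

\section{Introduction}

Inference for bridges with a singular drift has been developed for fully observed
trajectories. Maximum likelihood for the real $\alpha$-Wiener bridge is analysed in
\cite{BP}. Least squares for the real $\alpha$-fractional bridge was introduced in
\cite{EN} and has since been carried over to other Gaussian noises (see \cite{KX}
and its references).

Chen, Fang, Li and Zhou \cite{CFLZ} recently considered the complex model
\begin{equation}\label{model}
\dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\qquad t\in[0,T),\quad Z_0=0.
\end{equation}
Here $\zeta=(B^1+\mi B^2)/\sqrt2$, where $B^1,B^2$ are independent fractional
Brownian motions (fBm) with Hurst parameter $H$, and $\alpha=\lambda-\mi w$ with
$0<\lambda<H$. The new parameter is $w$, which makes the bridge spiral around its
endpoint. For $H>\frac12$ they show that the least squares estimator
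\[
\hat\alpha_t=-\int_0^t\frac{\bar Z_u}{T-u}\dif Z_u\Big/
\int_0^t\frac{|Z_u|^2}{(T-u)^2}\dif u
\]
is strongly consistent when $\lambda\le\frac12$. When $\lambda<\frac12$ it
estimates both $\lambda$ and $w$ at a rate polynomial in $T-t$, which is
$(T-t)^{H-\lambda}$ if $\lambda<1-H$.

Half of this result needs much less data than is assumed. By the chain rule,
\[
\RE\hat\alpha_t=\frac12-\frac{|Z_t|^2}{2(T-t)\int_0^t|Z_u|^2(T-u)^{-2}\dif u},
\]
which involves only the distance $|Z|$ from the endpoint. This paper determines how
far the other half, concerning $w$, can be extended to the same data. For Brownian
noise the answer is classical: a deterministic rotation of the increments preserves
planar Brownian motion, so $w$ does not affect the law of $|Z|$. Fractional noise
does not have this invariance. The radial and angular parts of fBm are studied in
\cite{HN,BN}, but we know of no earlier estimator or lower bound for a rotation
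observed only through the modulus.

Throughout, $H$ and $T$ are known, and an \emph{estimator} is a measurable function
of $(|Z_u|)_{u\le t}$. Put
\[
L=\log\frac{T}{T-t},\qquad \ell=L^{1/4},\qquad
\varrho(\tau)=T^{-H}\big|Z_{T(1-e^{-\tau})}\big|,\quad 0\le\tau\le L .
\]
We fit a power law to the end of the record and form the autocovariances of the
rescaled residuals:
\begin{gather}
\hat\lambda_t=\log\frac{\varrho(L-1)}{\varrho(L)},\qquad
\hat X(\tau)=e^{H\tau}\Big(e^{\hat\lambda_t(L-\tau)}\varrho(L)-\varrho(\tau)\Big),
\label{defX}\\
\hat c_t(u)=\frac1{L-3\ell}\int_\ell^{L-2\ell}\hat X(\tau)\hat X(\tau+u)\dif\tau,
\qquad 0\le u\le\ell .\label{defc}
\end{gather}
The first theorem says which parameters can be recovered.

\begin{theorem}\label{thm1}
Let $H\in(0,1)$, $\lambda\in(0,H)$ and $w\in\R$, and let $t\to T$.
\begin{itemize}
\item[(i)] $(T-t)^{\lambda-H}(\hat\lambda_t-\lambda)$ is bounded in probability.
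\item[(ii)] The law of $|Z|$ is the same for $w$ and $-w$. If $H=\frac12$, it does
not depend on $w$.
\item[(iii)] In probability,
\[
\hat c_t(0)\longrightarrow\frac{\Gamma(1+2H)}{4(H-\lambda)}
\RE\frac{\Gamma(1-\alpha)}{\Gamma(2H-\alpha)} .
\]
If $H\ne\frac12$, the limit is strictly monotone in $w^2$, and $w^2$ has a
consistent estimator that does not require knowledge of $\lambda$.
\end{itemize}
\end{theorem}

Our main result is the exact limit of accuracy. For $x\in\R$ and $v\ge0$ define
\begin{gather}
g(x)=\Gamma(1+2H)\sin(\pi H)\left|\frac{\Gamma(1-H+\mi x)}{\Gamma(\frac12+\mi x)}\right|^2,
\qquad g_v(x)=\frac{g(x+\sqrt v)+g(x-\sqrt v)}2,\label{defg}\\
J_H(v)=\frac1{4\pi}\int_\R\big(\partial_v\log g_v(x)\big)^2\dif x .\label{defJ}
\end{gather}

\begin{theorem}\label{thm2}
Let $H\in(0,1)\setminus\{\frac12\}$. Then $J_H$ is continuous and positive on
$[0,\infty)$. Let $0<\lambda_1\le\lambda_2<H$, $0\le v_1<v_2<\infty$ and
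\[
\Theta=\{\lambda-\mi w:\ \lambda_1\le\lambda\le\lambda_2,\ v_1\le w^2\le v_2\}.
\]
With the infimum taken over all estimators,
\begin{equation}\label{minimax}
\lim_{t\to T}\ \inf_{\hat v}\ \sup_{\alpha\in\Theta}\
L\,J_H(w^2)\,\E_\alpha\big[(\hat v-w^2)^2\big]=1 .
\end{equation}
\end{theorem}

The choice $\lambda_1=\lambda_2$ is allowed, so knowing $\lambda$ does not help. The
constant $J_H$ has the form of Whittle's information \cite{Wh} for a real stationary
Gaussian process, although $|Z|$ is neither Gaussian nor stationary. For $|w|$
itself the rate changes near the real model $w=0$. The lower bound below holds in
probability, so it also excludes limit theorems at a faster rate that hold locally
uniformly.

\begin{corollary}\label{cor}
Let $H\in(0,1)\setminus\{\frac12\}$ and put
$\varepsilon_t(w)=(L^{1/4}+|w|L^{1/2})^{-1}$.
\begin{itemize}
\item[(i)] For $\Theta$ as above there are estimators $\hat w_t$ such that
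\[
\limsup_{t\to T}\ \sup_{\alpha\in\Theta}\
\varepsilon_t(w)^{-2}\,\E_\alpha\big[(\hat w_t-|w|)^2\big]<\infty .
\]
\item[(ii)] Fix $\lambda\in(0,H)$ and $M>0$. There is $c_0>0$ such that, for all $t$
close to $T$, all $w_0\in[0,M]$ and every estimator $\hat w$,
\[
\sup_{w_0\le w\le w_0+\varepsilon_t(w_0)}
\Prob_{\lambda-\mi w}\big(|\hat w-w|\ge c_0\,\varepsilon_t(w_0)\big)\ge\frac13 .
\]
\end{itemize}
\end{corollary}

The main difficulty is the lower bound, since we have no usable formula for the
likelihood of $|Z|$. Near $T$ the modulus is approximately a linear function of one
Gaussian coordinate. However, the remainder depends on the hidden angle and is as
rough as the linear term, so its small size does not show that it carries little
information. We instead subtract from the score of a Gaussian model a random
variable that is exactly orthogonal to every function of $|Z|$. This variable is the
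divergence of a random, non-adapted rotation of the path.

Representing scores by integration by parts is an idea of Gobet \cite{Go}, applied
to hidden processes in \cite{GG}. Infinitesimal rotations that lie outside the
Cameron--Martin space are the tangent processes of Cruzeiro and Malliavin \cite{CM}.
We also use the van Trees argument \cite{GL} and, for the upper bound, optimally
weighted moment equations \cite{Ha}.

Section 2 contains a stationary representation of the bridge and the Gaussian
calculus that we need. Section 3 proves Theorem~\ref{thm1} and the upper bounds, and
Section 4 proves the lower bounds. Two technical lemmas are given in the Appendix.
The letter $C$ denotes constants independent of $t$. All estimates are uniform for
$\alpha$ in compact subsets of $\{0<\RE\alpha<H\}$. A quantity is \emph{negligible}
if it is $O(L^{-n})$ for every $n$. We write
\[
\theta=H-\lambda,\qquad v=w^2,\qquad \jap x=(1+x^2)^{1/2}.
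\]

\section{Preliminary}

The law of $\varrho$ does not depend on $T$, by self-similarity, so we take $T=1$.
Complex Gaussian processes are centered and circular, that is, invariant in law under
multiplication by a constant of modulus one. A stationary process has spectral
density $f$ if its covariance at lag $\tau$ is
$\frac1{2\pi}\int e^{\mi x\tau}f(x)\dif x$.

\subsection{A stationary representation of the bridge}

\begin{lemma}\label{rep}
There is a continuous stationary complex Gaussian process $U$ with spectral density
\begin{equation}\label{deff}
f(x)=\frac{g(x+w)}{\theta^2+x^2}
\end{equation}
such that, with $\Omega=U(0)$ and $\omega(\tau)=\Omega-e^{-\theta\tau}U(\tau)$,
\begin{equation}\label{repZ}
Z_{1-e^{-\tau}}=e^{-\lambda\tau+\mi w\tau}\omega(\tau),\qquad
\varrho(\tau)=e^{-\lambda\tau}|\omega(\tau)| .
\end{equation}
\end{lemma}

\begin{proof}
The Lamperti transform $Y(\tau)=e^{H\tau}(\zeta_1-\zeta_{1-e^{-\tau}})$ is stationary.
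Its covariance is the even, exponentially decaying function
$r(\tau)=\cosh H\tau-\frac12e^{H\tau}(1-e^{-\tau})^{2H}$, $\tau\ge0$. Its spectral
density is known (see \cite{NP}), and we recall the computation. For $\RE z>H$, and
then by analytic continuation for $\RE z\ge0$,
\[
\int_0^\infty e^{-z\tau}r(\tau)\dif\tau
=\frac z{z^2-H^2}-\frac{\Gamma(1+2H)\Gamma(z-H)}{2\,\Gamma(z+H+1)} .
\]
Take twice the real part at $z=\mi x$. By the reflection formula, the result is
\[
\pi^{-1}\Gamma(1+2H)\sin(\pi H)\cosh(\pi x)\,|\Gamma(-H+\mi x)|^2
=\frac{g(x)}{H^2+x^2}.
\]

The solution of \eqref{model} is $Z_t=(1-t)^\alpha\int_0^t(1-u)^{-\alpha}\dif\zeta_u$.
At $t=1-e^{-\tau}$, integration by parts shows that the integral equals
$U(0)-e^{-\theta\tau}U(\tau)$, where
\[
U(\tau)=e^{-\mi w\tau}\Big(Y(\tau)+\alpha\int_0^\infty e^{(\alpha-H)u}Y(\tau+u)\dif u\Big).
\]
The bracket is a filter of $Y$ with transfer function $(H-\mi x)/(\theta+\mi w-\mi x)$.
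The factor $e^{-\mi w\tau}$ preserves stationarity, by circularity, and shifts the
spectrum by $w$. This gives \eqref{deff}.
\end{proof}

The function $g$ is even and positive. Stirling's formula and the corresponding
bounds for the polygamma functions give, for every $j\ge1$,
\begin{equation}\label{symbol}
\begin{aligned}
g(x)&\asymp\jap x^{1-2H},& |g^{(j)}(x)|&\le C_j\,g(x)\jap x^{-j},\\
f(x)&\asymp\jap x^{-1-2H},& |f^{(j)}(x)|&\le C_j\,f(x)\jap x^{-j}.
\end{aligned}
\end{equation}
Let $K$ be the covariance function of $U$. Repeated integration by parts shows that
\begin{equation}\label{decay}
|K^{(j)}(\tau)|\le C_{j,n}|\tau|^{-n}\qquad(|\tau|\ge1;\ j,n\ge0).
\end{equation}
Also $K(0)\asymp1$ and $\E|U(\tau)-U(0)|^2\le C|\tau|^{2H}$. Hence
$\sup_{[0,1]}|U|$ has bounded moments of all orders.

The real stationary Gaussian process $\RE U$ has spectral density and covariance
\begin{equation}\label{realpart}
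f^X(x)=\frac{g_v(x)}{2(\theta^2+x^2)},\qquad
c_{\lambda,v}(u)=\frac1{2\pi}\int\cos(ux)f^X(x)\dif x=\tfrac12\RE K(u).
\end{equation}

\begin{lemma}\label{mono}
On $v\ge0$ the function $g_v(x)$ is twice continuously differentiable in $v$, with
$|\partial_v^jg_v(x)|\le Cg_v(x)\jap x^{-2j}$ for $j=1,2$. The function $J_H$ is
finite and continuous. If $H\ne\frac12$, then $\partial_vc_{\lambda,v}(0)\ne0$ and
$J_H(v)>0$ for all $v\ge0$.
\end{lemma}

\begin{proof}
We have $\partial_vg_v(x)=\frac14\int_{-1}^1g''(x+u\sqrt v)\dif u$. Applying the same
identity to $g''$ gives the second derivative. The bounds and the continuity of $J_H$
now follow from \eqref{symbol}.

By the Weierstrass product,
\[
\frac{g'(x)}{g(x)}=\sum_{j\ge0}\Big(\frac{2x}{(j+\frac12)^2+x^2}
-\frac{2x}{(j+1-H)^2+x^2}\Big).
\]
For $x>0$ this has the strict sign of $\frac12-H$. Differentiate
$c_{\lambda,v}(0)=\frac1{4\pi}\int g(x+w)(\theta^2+x^2)^{-1}\dif x$ in $w$, divide by
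$2w$, and use that $g'$ is odd. We obtain
\[
\partial_vc_{\lambda,v}(0)=\frac1{2\pi}\int_0^\infty
\frac{x\,g'(x)\,\dif x}{(\theta^2+(x-w)^2)(\theta^2+(x+w)^2)},
\]
also at $w=0$ by continuity. This is nonzero when $H\ne\frac12$. In particular
$\partial_vg_v\not\equiv0$, so $J_H(v)>0$.
\end{proof}

We shall look at $U$ in the frame determined by $\xi=\Omega/|\Omega|$.

\begin{lemma}\label{align}
Let $U$ be a complex Gaussian process with $\Omega=U(0)$ nondegenerate, and put
$m(\tau)=\E[U(\tau)\bar\Omega]/\E|\Omega|^2$. There is a process $U'$ with the law of
$U$ such that
\[
\bar\xi U=U'+(|\Omega|-\Omega)\,m .
\]
\end{lemma}

\begin{proof}
The process $U^\circ=U-\Omega m$ is circular and independent of $\Omega$. Hence
$\bar\xi U^\circ$ is independent of $\Omega$ and has the law of $U^\circ$. Take
$U'=\bar\xi U^\circ+\Omega m$.
\end{proof}

\subsection{Gaussian calculus on a circle}\label{circle}

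For the lower bound we replace $U$ by a periodic process. Put $P=L+\ell$,
$\Tor=\R/P\mathbb Z$, $x_k=2\pi k/P$, $e_k(\tau)=P^{-1/2}e^{\mi x_k\tau}$ and
$f_k=f(x_k)$. In the \emph{periodic model},
\[
U=\sum_{k\in\mathbb Z}U_ke_k,\qquad U_k\ \text{independent complex Gaussian},\quad
\E|U_k|^2=f_k .
\]
This process has continuous paths by Kolmogorov's criterion, and
$\E|U(0)|^2\asymp1$. By Lemma~\ref{periodic}, its law on $[0,L]$ is at negligible
total variation distance from that of the original process.

Its Cameron--Martin space $\K$ is the real Hilbert space of functions
$h=\sum h_ke_k$ with $\|h\|_\K^2=2\sum|h_k|^2/f_k<\infty$. The associated isonormal
process is
\[
W(h)=2\RE\sum_kU_k\bar h_k/f_k .
\]
If $h$ is smooth, $W(h)$ is a continuous real-linear functional of $U\in C(\Tor)$.

A \emph{smooth functional} is a smooth function, with all derivatives of polynomial
growth, of finitely many continuous real-linear functionals of $U$. Let $\partial_h$
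denote the derivative along $U\mapsto U+\epsilon h$, and let $D^2$ be the second
Malliavin derivative. For a symmetric Hilbert--Schmidt operator $A$ on $\K$, let
$I_2(A)$ be the double Wiener--It\^o integral. We use the following standard facts
\cite{Nu}. For smooth $F$,
\begin{equation}\label{ibp}
\begin{gathered}
\E[\partial_hF]=\E[FW(h)],\qquad \E\langle D^2F,A\rangle_\HS=\E[FI_2(A)],\\
\|I_2(A)\|_2^2=2\|A\|_\HS^2,\qquad \|I_2(A)\|_4\le3\|I_2(A)\|_2 .
\end{gathered}
\end{equation}

For a smooth real function $\psi$ on $\Tor$, put
\[
\hat\psi_k=\frac1P\int_\Tor\psi(\tau)e^{-\mi x_k\tau}\dif\tau,\qquad
\|\psi\|_{(n)}^2=P\sum_k\jap{x_k}^{2n}|\hat\psi_k|^2
\asymp\sum_{j\le n}\int_\Tor|\psi^{(j)}|^2 .
\]
Let $\partial^\psi$ denote the derivative along $U\mapsto e^{\mi\epsilon\psi}U$. The
direction $\mi\psi U$ is not in $\K$. Nevertheless, Lemma~\ref{rotation} provides a
random variable $Q_\psi$ such that, for smooth $F$,
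\begin{equation}\label{rot}
\E[\partial^\psi F]=\E[FQ_\psi],\qquad \|Q_\psi\|_4\le C\|\psi\|_{(3)} .
\end{equation}

\section{The consistency and the upper bound}

In this section $U$ is the process of Lemma~\ref{rep}. Let $U'$ be given by
Lemma~\ref{align}, and let $X=\RE U'$, which has covariance $c_{\lambda,v}$. Let
$\check c(u)$ be defined by \eqref{defc} with $X$ in place of $\hat X$. The event
\[
\mathcal G=\Big\{|\Omega|\ge L^{-2},\ \sup_{[0,L]}|U|\le L\Big\}
\]
satisfies $\Prob(\mathcal G^c)\le CL^{-4}$.

\begin{proposition}\label{linear}
On $\mathcal G$, for large $L$,
\begin{equation}\label{lamerr}
|\hat\lambda_t-\lambda|\le Ce^{-\theta L}\frac{|U(L-1)|+|U(L)|}{|\Omega|}
\le CL^3e^{-\theta L},
\end{equation}
and $\sup_{0\le u\le\ell}|\hat c_t(u)-\check c(u)|$ is negligible.
\end{proposition}

\begin{proof}
By \eqref{repZ}, $\hat\lambda_t-\lambda=\log|\omega(L-1)|-\log|\omega(L)|$. This gives
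\eqref{lamerr}. For $\ell\le\tau\le L$, Taylor's formula for the modulus at $\Omega$
gives, on $\mathcal G$,
\[
|\omega(\tau)|=|\Omega|-e^{-\theta\tau}\RE\big(\bar\xi U(\tau)\big)
+O(L^4e^{-2\theta\tau}).
\]
From \eqref{defX} and \eqref{lamerr} we therefore get
\begin{align*}
\hat X(\tau)&=e^{\theta\tau}\Big(e^{(\hat\lambda_t-\lambda)(L-\tau)}|\omega(L)|
-|\omega(\tau)|\Big)\\
&=\RE\big(\bar\xi U(\tau)\big)+O\big(L^5(e^{-\theta\tau}+e^{-\theta(L-\tau)})\big).
\end{align*}
By \eqref{decay}, $m=K/K(0)$ is negligible on $[\ell,\infty)$. Thus $\hat X-X$ is
negligible on $[\ell,L-\ell]$, and $|X|\le2L$ there. The last assertion follows.
\end{proof}

We have $\E\check c(u)=c_{\lambda,v}(u)$. For fixed $u,u'\ge0$, Wick's formula,
\eqref{decay} and Parseval's identity give, uniformly in $\alpha$,
\begin{equation}\label{cov}
L\operatorname{Cov}\big(\check c(u),\check c(u')\big)\longrightarrow
\Sigma(u,u'):=\frac1\pi\int\cos(ux)\cos(u'x)f^X(x)^2\dif x .
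\end{equation}
Since $\check c(u)-c_{\lambda,v}(u)$ is in the second chaos, its fourth moment is
$O(L^{-2})$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm1}:}
Part (i) follows from the first inequality in \eqref{lamerr} and the stationarity of
$U$.

For (ii), note that $\bar U$ has spectral density $f(-x)$, which is \eqref{deff} with
$-w$ in place of $w$. Conjugation does not change $|\omega|$. If $H=\frac12$, then
$g\equiv1$ and \eqref{deff} does not involve $w$.

For (iii), Proposition~\ref{linear} and \eqref{cov} give
$\hat c_t(0)\to c_{\lambda,v}(0)=\frac12\E|\Omega|^2$ in probability. Here
$\Omega=\int_0^1(1-u)^{-\alpha}\dif\zeta_u$, and \cite[Theorem 1.1]{CFLZ} states that,
for $H\in(0,1)$ and $0<\lambda<H$,
\[
\E|\Omega|^2=\frac{\Gamma(1+2H)}{2(H-\lambda)}
\RE\frac{\Gamma(1-\alpha)}{\Gamma(2H-\alpha)} .
\]
If $H\ne\frac12$, then $c_{\lambda,v}(0)$ is jointly continuous and, by
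Lemma~\ref{mono}, strictly monotone in $v$. Hence the minimizer of
$|\hat c_t(0)-c_{\hat\lambda_t,v'}(0)|$ over $v'\in[0,L]$ is consistent. (Set it
equal to $0$ when $\hat\lambda_t\notin(0,H)$.) \hfill$\Box$

\begin{proposition}\label{upper}
Under the assumptions of Theorem~\ref{thm2} there are estimators
$\hat v_t\in[v_1,v_2]$ with
\[
\limsup_{t\to T}\ \sup_{\alpha\in\Theta}\
L\,J_H(v)\,\E_\alpha\big[(\hat v_t-v)^2\big]\le1 .
\]
\end{proposition}

\begin{proof}
Enumerate the nonnegative rationals as $u_0=0,u_1,u_2,\dots$, and fix $n$. Let
$\mathbf c(\lambda,v)$, $\hat{\mathbf c}$ and $\check{\mathbf c}$ be the vectors of
values of $c_{\lambda,v}$, $\hat c_t$ and $\check c$ at $u_0,\dots,u_n$. The matrix
$\Sigma=(\Sigma(u_i,u_j))_{i,j\le n}$ is positive definite. Put
\[
J^{(n)}=(\partial_v\mathbf c)^\top\Sigma^{-1}\partial_v\mathbf c,\qquad
\mathbf b=\Sigma^{-1}\partial_v\mathbf c/J^{(n)} .
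\]
By Lemma~\ref{mono}, $J^{(n)}>0$, and $\mathbf b$ and $\partial_v\mathbf c$ are
Lipschitz functions of $(\lambda,v)$ on $[\lambda_1,\lambda_2]\times[v_1,v_2]$.

Consider the Hilbert space of even functions in $L^2(\pi^{-1}(f^X)^2\dif x)$. The
function $\partial_vf^X/(2(f^X)^2)$ has squared norm $J_H(v)$, and its inner product
with $\cos(ux)$ is $\partial_vc_{\lambda,v}(u)$. So $J^{(n)}$ is the squared norm of
its projection on the span of $\cos(u_jx)$, $j\le n$. These cosines are total as
$n\to\infty$, by uniqueness of Fourier transforms. Hence $J^{(n)}\uparrow J_H$, and
the convergence is uniform by Dini's theorem.

Let $\tilde\lambda$ be the projection of $\hat\lambda_t$ on $[\lambda_1,\lambda_2]$.
Let $\tilde v$ minimize $|\hat c_t(0)-c_{\tilde\lambda,v'}(0)|$ over
$v'\in[v_1,v_2]$. By Lemma~\ref{mono},
\[
|\tilde v-v|\le C\big(|\hat c_t(0)-c_{\lambda,v}(0)|+|\tilde\lambda-\lambda|\big).
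\]
Define $\hat v^{(n)}$ as the projection on $[v_1,v_2]$ of
\[
v^*=\tilde v+\mathbf b(\tilde\lambda,\tilde v)^\top
\big(\hat{\mathbf c}-\mathbf c(\tilde\lambda,\tilde v)\big).
\]
Since $\mathbf b^\top\partial_v\mathbf c=1$, Taylor's formula and
Proposition~\ref{linear} give, on $\mathcal G$ and up to a negligible term,
\[
v^*-v=\mathbf b(\lambda,v)^\top\big(\check{\mathbf c}-\mathbf c(\lambda,v)\big)
+O\big(|\check{\mathbf c}-\mathbf c(\lambda,v)|^2\big).
\]
The second term is $O(L^{-1})$ in $L^2$, and $\mathcal G^c$ contributes $O(L^{-4})$ to
the risk of $\hat v^{(n)}$. By \eqref{cov}, uniformly on $\Theta$,
\[
L\,\E_\alpha\big[(\hat v^{(n)}-v)^2\big]\le\mathbf b^\top\Sigma\mathbf b+o(1)
=1/J^{(n)}+o(1).
\]
It remains to let $n=n(t)$ tend to infinity slowly enough.
\end{proof}

\begin{remark}
If the phase is observed, $w$ is much easier to estimate. By \eqref{repZ}, the
increment of a continuous argument of $Z_{1-e^{-\tau}}$ over $\tau\in[L-1,L]$ is
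defined with probability tending to one, and equals $w+O_\Prob(e^{-\theta L})$. So for
every $H\ne\frac12$ and $\lambda<H$, losing the phase turns a polynomial rate in $T-t$
into a logarithmic one.
\end{remark}

\section{The lower bound}

Fix $\lambda\in(0,H)$ and give it to the statistician. The data are then equivalent to
$(|\omega(\tau)|^2)_{\tau\le L}$, where $\omega(\tau)=U(0)-e^{-\theta\tau}U(\tau)$, and
$w$ enters only through the law of $U$. We work in the periodic model of
Section~\ref{circle} and write $\E$ or $\tilde\E_w$ for its expectation.

Let $\mathcal F$ be the class of functionals
\[
F=\text{const}+F_0\big(|\omega(\tau_1)|^2,\dots,|\omega(\tau_n)|^2\big),\qquad
\tau_j\in[0,L],\quad F_0\in C_c^\infty(\R^n).
\]
It is dense in $L^2$ of any probability law of the data. The next proposition is a
bound on the Fisher information of the modulus.

\begin{proposition}\label{fisher}
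Uniformly for $w$ in bounded sets and $F\in\mathcal F$,
\[
\Big|\frac{\dif}{\dif w}\tilde\E_wF\Big|\le
\Big(2|w|\sqrt{L\big(J_H(w^2)+o(1)\big)}+CL^{1/8}\Big)\sqrt{\Var_wF}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the Gaussian score.}
Put $\mu_k=\partial_w\log f_k$, so that $|\mu_k|\le C\jap{x_k}^{-1}$. The functional
$F$ depends on a finite Gaussian vector whose covariance is $C^1$ in $w$. The Gaussian
interpolation formula gives
$\frac{\dif}{\dif w}\tilde\E_wF=\E\langle D^2F,A_0\rangle_\HS$, where $A_0$ multiplies
the $k$th Fourier coefficient by $\mu_k/2$. By \eqref{ibp},
\begin{equation}\label{score}
\frac{\dif}{\dif w}\tilde\E_wF=\E[FS],\qquad
S=\sum_k\mu_k\Big(\frac{|U_k|^2}{f_k}-1\Big).
\end{equation}
Let $N=\lceil P^2\rceil$, and let $S_N$ be the part of this sum with $0<|k|\le N$. Then
\begin{equation}\label{tail}
\|S_N\|_4\le C\sqrt P,\qquad \|S-S_N\|_2^2\le C+CP^2/N\le C .
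\end{equation}

\emph{Step 2: separating the information in $\RE U$.}
For $1\le k\le N$ put
\[
s_k=f_k+f_{-k},\qquad p_k=U_k+\bar U_{-k},\qquad
d_k=\frac{U_k}{f_k}-\frac{\bar U_{-k}}{f_{-k}} .
\]
Then $U_k=f_k(p_k+f_{-k}d_k)/s_k$ and $\bar U_{-k}=f_{-k}(p_k-f_kd_k)/s_k$. Expanding
the squares gives
\begin{equation}\label{split}
\mu_k\frac{|U_k|^2}{f_k}+\mu_{-k}\frac{|U_{-k}|^2}{f_{-k}}
=(\partial_w\log s_k)\frac{|p_k|^2}{s_k}+2\RE(\bar\gamma_kd_k),
\end{equation}
where
\[
\gamma_k=\frac{f_kf_{-k}}{s_k^2}\Big((\mu_k-\mu_{-k})p_k
+\tfrac12(\mu_kf_{-k}+\mu_{-k}f_k)d_k\Big).
\]
Thus $\gamma_k$ is a linear combination of $U_k$ and $\bar U_{-k}$ with coefficients
bounded by $C\jap{x_k}^{-1}$.

Define the real trigonometric polynomial
\[
\varphi(U)=2\IM\sum_{k=1}^N\gamma_ke_k=\sum_{j=1}^{2N}q_j(U)\beta_j .
\]
Here the $q_j$ are the real-linear functionals $\RE\gamma_k$ and $\IM\gamma_k$, and the
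$\beta_j$ are the corresponding functions $2\IM e_k$ and $2\RE e_k$. For a smooth real
function $\chi$ on $\Tor$, put
\[
D_\chi(U)=\sum_j\big[q_j(U)W(\mi\chi\beta_j)-q_j(\mi\chi\beta_j)\big].
\]
This is $I_2$ of the symmetric part of the finite rank operator
$h\mapsto\mi\chi\varphi(h)$. The function $\mi\varphi$ has Fourier coefficients
$\gamma_k$ at $k$ and $-\bar\gamma_k$ at $-k$. Hence $D_1$ is
$2\RE\sum_k\bar\gamma_kd_k$ minus its mean. Summing \eqref{split} and centering, we
obtain
\[
S_N=S^*+D_1,\qquad
S^*=\sum_{k=1}^N(\partial_w\log s_k)\Big(\frac{|p_k|^2}{s_k}-1\Big).
\]
The $p_k$ are independent with variances $s_k=2g_v(x_k)/(\theta^2+x_k^2)$. By
Lemma~\ref{mono} and the convergence of Riemann sums,
\begin{equation}\label{Sstar}
\|S^*\|_2^2=4w^2\sum_{k=1}^N\big(\partial_v\log g_v(x_k)\big)^2
=4w^2L\big(J_H(v)+o(1)\big).
\end{equation}
The kernel of $S^*$ has operator norm at most $C$.

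\emph{Step 3: removing the initial stretch of time.}
Choose $\chi$ equal to $0$ on $[-1,\ell]$ and to $1$ on $[\ell+1,P-2]$, with
derivatives bounded independently of $L$. The Fourier coefficients $\varphi_l$ of
$\varphi(U)$ are orthogonal in $L^2$, since $\E\gamma_k^2=0$. They satisfy
$\E|\varphi_l|^2\le C\jap{x_l}^{-2}f_l$. Moreover $f_l/f_k\le C\jap{x_{k-l}}^3$ by
\eqref{symbol}. Therefore
\begin{align*}
\|D_{1-\chi}\|_2^2&\le2\,\E\|(1-\chi)\varphi(U)\|_\K^2
=4\sum_{k,l}\big|\widehat{(1-\chi)}_{k-l}\big|^2\frac{\E|\varphi_l|^2}{f_k}\\
&\le\frac CP\,\|1-\chi\|_{(2)}^2\sum_l\jap{x_l}^{-2}\le C\ell .
\end{align*}
Put $\Psi=S_N-D_\chi=S^*+D_{1-\chi}$. This is a continuous quadratic polynomial on
$C(\Tor)$. Writing $\Psi=I_2(A)$, we have
\[
\|\Psi\|_2\le\|S^*\|_2+C\sqrt\ell,\qquad \|A\|_\op\le C\sqrt\ell .
\]

We need the same bound for $\Psi(\bar\xi U)$. Apply Lemma~\ref{align} and write
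$\bar\xi U=U'+h$, where $h=(|\Omega|-\Omega)m$. A direct computation gives
$\|m\|_\K^2=2/\E|\Omega|^2\le C$. With $W'$ the isonormal process of $U'$,
\[
|\Psi(U'+h)-\Psi(U')|\le C|\Omega|\big(|W'(Am)|+|W'(A(\mi m))|\big)
+C|\Omega|^2\|A\|_\op .
\]
By the Cauchy--Schwarz inequality, the right side has $L^2$ norm at most $C\|A\|_\op$.
Hence
\begin{equation}\label{Psi}
\|\Psi(\bar\xi U)\|_2\le\|S^*\|_2+C\sqrt\ell .
\end{equation}

\emph{Step 4: variables orthogonal to the modulus.}
Let $b$ be a smooth real function on $\Tor$ that vanishes near $0$. Put
$\psi(\tau)=e^{-\theta\tau}b(\tau)$ for $\tau\in[0,P)$, which is again smooth on
$\Tor$. Consider the derivation
\[
\mathcal V=\partial_{\mi\Omega b}-\partial^\psi,\qquad
\partial_{\mi\Omega b}:=(\RE\Omega)\,\partial_{\mi b}-(\IM\Omega)\,\partial_b .
\]
It acts by $\mathcal VU=\mi\Omega b-\mi\psi U$. Each of $\partial_b$,
$\partial_{\mi b}$ and $\partial^\psi$ annihilates $\Omega$, because $b(0)=0$. For
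$\tau\in[0,L]$,
\[
\mathcal V\omega(\tau)=-e^{-\theta\tau}\big(\mi\Omega b(\tau)-\mi\psi(\tau)U(\tau)\big)
=-\mi\psi(\tau)\omega(\tau).
\]
So $\mathcal V$ is an infinitesimal rotation of $\omega$, and $\mathcal VF=0$ for all
$F\in\mathcal F$.

Let $\Phi$ be any smooth functional, and put
$W(\mi\Omega b):=(\RE\Omega)W(\mi b)-(\IM\Omega)W(b)$. Computing
$\E[\mathcal V(F\Phi)]$ by \eqref{ibp} and \eqref{rot}, we obtain
\begin{equation}\label{orth}
\E\Big[F\Big(\big\{\Phi\,W(\mi\Omega b)-\partial_{\mi\Omega b}\Phi\big\}
-\big\{\Phi\,Q_\psi-\partial^\psi\Phi\big\}\Big)\Big]=0 .
\end{equation}

Let $\kappa$ be a smooth function of $|\Omega|^2$ with values in $[0,1]$, equal to $0$
for $|\Omega|\le P^{-2}$ and to $1$ for $|\Omega|\ge2P^{-2}$. Apply \eqref{orth} with
\[
b_j=\chi\beta_j,\qquad \psi_j=e^{-\theta\tau}b_j,\qquad
\Phi_j=\kappa\,|\Omega|^{-2}q_j(\bar\Omega U),
\]
and sum over $j\le2N$. Since $W(\mi\xi b_j)$ is $W(\mi b_j)$ evaluated at $\bar\xi U$,
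the first braces add up to
\[
\kappa\sum_j\big[q_j(\bar\xi U)W(\mi\xi b_j)-q_j(\mi b_j)\big]
=\kappa D_\chi(\bar\xi U).
\]
The second braces add up to
\[
R=\kappa\,|\Omega|^{-2}\sum_j\big[q_j(\bar\Omega U)Q_{\psi_j}
-q_j(\mi\psi_j\bar\Omega U)\big].
\]
We have $\kappa/|\Omega|\le P^2$ and $|q_j(h)|\le C\|h\|_{L^2(\Tor)}$, and
$\E\|U\|_{L^2(\Tor)}^4\le CP^2$. Since $\chi$ vanishes on $[0,\ell]$ and the
frequencies of $\beta_j$ are at most $CP$,
\[
\|\psi_j\|_\infty+\|\psi_j\|_{(3)}\le CP^4e^{-\theta\ell}.
\]
There are $O(P^2)$ terms in $R$. By \eqref{rot}, $\|R\|_2$ is negligible.

\emph{Step 5: conclusion.}
By \eqref{score} and Step 4, $\frac{\dif}{\dif w}\tilde\E_wF=\E[F\tilde S]$ for all
$F\in\mathcal F$, where $\tilde S=S-\kappa D_\chi(\bar\xi U)+R$. Taking $F=1$ shows that
$\E\tilde S=0$. Since $S_N(\bar\xi U)=S_N(U)$,
\[
\tilde S=\kappa\,\Psi(\bar\xi U)+(1-\kappa)S_N+(S-S_N)+R .
\]
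By \eqref{tail},
$\|(1-\kappa)S_N\|_2\le\Prob(|\Omega|\le2P^{-2})^{1/4}\|S_N\|_4\le C$. Together with
\eqref{tail} and \eqref{Psi}, this gives $\|\tilde S\|_2\le\|S^*\|_2+C\sqrt\ell$. The
proposition follows from \eqref{Sstar} and the Cauchy--Schwarz inequality.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm2}:}
Lemma~\ref{mono} gives the properties of $J_H$, and Proposition~\ref{upper} gives the
upper bound in \eqref{minimax}.

For the lower bound fix $\lambda\in[\lambda_1,\lambda_2]$ and $\delta>0$. Choose a
nondegenerate compact interval $I\subset(v_1,v_2)$ on which
$\max J_H\le(1+\delta)\min J_H$. Let $\nu$ be a $C^1$ probability density on $I$ that
vanishes at the endpoints and satisfies $\int(\nu')^2/\nu<\infty$.

For $F\in\mathcal F$ put $a(v)=\tilde\E_{\sqrt v}F$. Since $I$ is bounded away from $0$,
Proposition~\ref{fisher} gives
\[
|a'(v)|^2\le\mathcal I_L(v)\Var_{\sqrt v}F,\qquad
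\mathcal I_L(v)=LJ_H(v)+o(L),
\]
uniformly on $I$. Integration by parts gives $1=\int a'\nu+\int(a(v)-v)\nu'$. By the
Cauchy--Schwarz inequality,
\[
1\le\Big(\int\mathcal I_L\,\nu+\int\frac{(\nu')^2}\nu\Big)
\int\tilde\E_{\sqrt v}\big[(F-v)^2\big]\nu(v)\dif v .
\]
By density of $\mathcal F$ in $L^2$ of the mixture law, this inequality holds for every
bounded estimator in place of $F$.

Now take any estimator $\hat v$. Projecting it on $I$ does not increase its risk at
points of $I$, and makes the loss bounded. By Lemma~\ref{periodic}, passing from the
periodic model to the true one then changes the risk by a negligible amount. Hence,
uniformly in $\hat v$,
\[
\sup_{v\in I}L\,J_H(v)\,\E_{\lambda-\mi\sqrt v}\big[(\hat v-v)^2\big]
\ge\frac{\min_IJ_H}{\max_IJ_H}-o(1)\ge\frac1{1+\delta}-o(1).
\]
Letting $\delta\to0$ completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}:}
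For (i), take $\hat w_t=\sqrt{\hat v_t}$ with $\hat v_t$ from Proposition~\ref{upper},
and use
\[
(\hat w_t-|w|)^2\le\min\big\{|\hat v_t-v|,\ (\hat v_t-v)^2/w^2\big\}.
\]

For (ii), let $w_1=w_0+a\varepsilon_t(w_0)$ with $0<a\le1$. Integrate
Proposition~\ref{fisher} over $[w_0,w_1]$ for $F\in\mathcal F$ with $0\le F\le1$. By
approximation and Lemma~\ref{periodic}, the total variation distance between the laws
of the data at $w_0$ and $w_1$ is at most
\[
C\sqrt L\,(w_1^2-w_0^2)+CL^{1/8}(w_1-w_0)+o(1)\le3Ca+o(1).
\]
Fix $a$ so small that this is at most $\frac13$ for large $L$. The events
$\{|\hat w-w_i|<\frac a2\varepsilon_t(w_0)\}$, $i=0,1$, are disjoint. So the two error
probabilities add up to at least $\frac23$, and we may take $c_0=a/2$. \hfill$\Box$

\begin{remark}
The Gaussian score \eqref{score} alone bounds the information about $w$ by
$\frac L{2\pi}\int(g'/g)^2\,(1+o(1))$. This excludes polynomial rates, but it does not
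vanish at $w=0$. Steps 2--4 are needed for the constant $J_H$ and for the rate
$L^{-1/4}$. They rely on the convergence of $\omega(\tau)$ to a nonzero limit, and we
make no claim for $\lambda\ge H$.
\end{remark}

\section*{Appendix}

\begin{applemma}\label{periodic}
The total variation distance between the laws on $C([0,L];\mathbb C)$ of the process of
Lemma~\ref{rep} and of the periodic process of Section~\ref{circle} is negligible.
\end{applemma}

\begin{proof}
By Poisson summation, the periodic process has covariance
$\sum_{n\in\mathbb Z}K(\tau+nP)$. Let $\eta$ be a smooth function equal to $1$ on $[0,L]$
and supported in $[-1,L+1]$, with derivatives bounded independently of $L$. Put
\[
E(s,s')=\eta(s)\eta(s')\sum_{n\ne0}K(s-s'+nP).
\]
On the support of $E$ we have $|s-s'+nP|\ge|n|(\ell-2)$. By \eqref{decay}, the Sobolev
norm of order $3$ of $E$ on $\R^2$ is negligible. Since $1/f(x)\le C\jap x^3$, the
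quantity
\[
\epsilon_L=\iint\frac{|\hat E(x,y)|^2}{f(x)f(y)}\dif x\dif y
\]
is negligible too, where $\hat E$ is the Fourier transform of $E$.

Fix distinct times $\tau_1,\dots,\tau_n\in[0,L]$. The two covariance matrices at these
times are $\mathsf K=(K(\tau_i-\tau_j))$ and $\mathsf K+\mathsf E$, where
$\mathsf E=(E(\tau_i,\tau_j))$. The matrix $\mathsf K$ is the Gram matrix of the
functions $e^{\mi x\tau_j}$ in $L^2(f\dif x/2\pi)$. By Fourier inversion, $\mathsf E$ is
the matrix, on the same functions, of the Hermitian form of an integral operator whose
squared Hilbert--Schmidt norm is at most $C\epsilon_L$. Compression to a subspace does
not increase this norm. Hence the eigenvalues $\sigma_j$ of
$\mathsf K^{-1/2}\mathsf E\mathsf K^{-1/2}$ satisfy $\sum\sigma_j^2\le C\epsilon_L$.

For large $L$, the relative entropy of the two Gaussian vectors is therefore
\[
\sum_j\big(\sigma_j-\log(1+\sigma_j)\big)\le C\epsilon_L ,
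\]
whatever the times are. Apply Pinsker's inequality and take the supremum over finite
sets of times.
\end{proof}

\begin{applemma}\label{rotation}
In the periodic model, for every smooth real $\psi$ on $\Tor$ there is a random variable
$Q_\psi$ satisfying \eqref{rot}.
\end{applemma}

\begin{proof}
Let $A$ be multiplication by $\mi\psi$ on $\K$. In the normalized basis
$\sqrt{f_k/2}\,e_k$ its matrix is $\mi\hat\psi_{k-l}\sqrt{f_l/f_k}$. By \eqref{symbol}
these entries are at most $C|\hat\psi_{k-l}|\jap{x_{k-l}}^2$ in modulus, so $A$ is
bounded. Its symmetric part $A_s=(A+A^*)/2$ has entries
\[
\frac\mi2\hat\psi_{k-l}\Big(\sqrt{f_l/f_k}-\sqrt{f_k/f_l}\Big).
\]
We claim that
\[
\Big|\sqrt{f(y)/f(x)}-\sqrt{f(x)/f(y)}\Big|\le C\,\frac{\jap{x-y}^3}{\jap x}.
\]
If $|x-y|\le\jap x/2$, this follows from $|\log f(x)-\log f(y)|\le C|x-y|/\jap x$.
Otherwise $\jap x\le2\jap{x-y}$, and each square root is at most $C\jap{x-y}^2$.
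Consequently
\[
\|A_s\|_\HS^2\le C\sum_k\jap{x_k}^{-2}\sum_n|\hat\psi_n|^2\jap{x_n}^6
\le C\|\psi\|_{(3)}^2 .
\]

Write a smooth functional as $F=F_0(W(h_1),\dots,W(h_n))$, where the $W(h_i)$ are
continuous linear functionals of $U$. Then
$\partial^\psi F=\sum_i\partial_iF_0\,W(A^*h_i)$. By \eqref{ibp} and the symmetry of the
Hessian,
\[
\E[\partial^\psi F]=\sum_{i,j}\E[\partial_i\partial_jF_0]\,\langle A^*h_i,h_j\rangle_\K
=\E\langle D^2F,A_s\rangle_\HS=\E[FI_2(A_s)].
\]
Thus $Q_\psi=I_2(A_s)$ has both properties in \eqref{rot}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} M. Barczy and G. Pap. Explicit formulas for Laplace transforms of certain
functionals of some time inhomogeneous diffusions. \emph{J. Math. Anal. Appl.} 380
(2011), 405--424.
\bibitem{BN} F. Baudoin and D. Nualart. Notes on the two-dimensional fractional Brownian
motion. \emph{Ann. Probab.} 34 (2006), 159--180.
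\bibitem{CFLZ} Y. Chen, L. Fang, Y. Li and H. Zhou. Parameter estimation for complex
$\alpha$-fractional Brownian bridge. arXiv:2603.07994, 2026.
\bibitem{CM} A. B. Cruzeiro and P. Malliavin. Renormalized differential geometry on path
space: structural equation, curvature. \emph{J. Funct. Anal.} 139 (1996), 119--181.
\bibitem{EN} K. Es-Sebaiy and I. Nourdin. Parameter estimation for $\alpha$-fractional
bridges. In \emph{Malliavin Calculus and Stochastic Analysis}, Springer, 2013, 385--412.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{GG} A. Gloter and E. Gobet. LAMN property for hidden processes: the case of
integrated diffusions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 44 (2008),
104--128.
\bibitem{Go} E. Gobet. Local asymptotic mixed normality property for elliptic diffusion:
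a Malliavin calculus approach. \emph{Bernoulli} 7 (2001), 899--912.
\bibitem{Ha} L. P. Hansen. Large sample properties of generalized method of moments
estimators. \emph{Econometrica} 50 (1982), 1029--1054.
\bibitem{HN} Y. Hu and D. Nualart. Some processes associated with fractional Bessel
processes. \emph{J. Theoret. Probab.} 18 (2005), 377--397.
\bibitem{KX} N. Kuang and H. Xie. Least squares estimation for sub-fractional Brownian
bridge with linear drift. \emph{Electron. J. Differential Equations} 2026, No. 41, 1--20.
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed.
Springer, 2006.
\bibitem{NP} C. J. Nuzman and H. V. Poor. Linear estimation of self-similar processes via
Lamperti's transformation. \emph{J. Appl. Probab.} 37 (2000), 429--452.
\bibitem{Wh} P. Whittle. Estimation and information in stationary time series.
\emph{Ark. Mat.} 2 (1953), 423--434.
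\end{thebibliography}

\end{document}
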